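# A Short Proof of a Generalization Bound for Complementary Label Learning by Counting Label Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Complementary label learning (CLL) trains a classifier from labels that name wrong classes. Li, Li and Jia (2025) enlarge these negative label sets by pseudo-labeling. Their main theorem bounds the excess risk of the learned classifier in terms of the pseudo-labeling error rate and the average size of the enlarged sets. We give a short proof of this theorem with its stated constants. The key observation is that its nonlinear label term is a weighted average of two elementary bounds: the trivial one, and one that counts missing and superfluous labels. Counts are additive, so the proof needs neither a decomposition of the empirical risk nor Jensen's inequality over set sizes. It also avoids a lemma of the original proof that is false as stated, and it gives a smaller label term, which we show to be optimal.

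## 1 Introduction

Weakly supervised learning replaces exact labels by information that is cheaper to collect. In complementary label learning (CLL), the annotator only rules out one or more classes for each instance (Ishida et al., 2017; Feng et al., 2020). The method PLNL of Li et al. (2025) rules out further classes during training, by *positive label guessing* and *negative label enhancement*. This strengthens the supervision, but it may rule out the true class. Their Theorem 1 quantifies the trade-off. For $K$ classes and a loss bounded by $B$, imperfect labels add at most

$$2\Big(1-\frac{1-\epsilon}{K-\bar s}\Big)B \tag{1}$$

to the excess risk, where $\epsilon$ is the error rate and $\bar s$ is the average number of classes ruled out. We call (1) the *label term*.

Earlier analyses fall roughly into two groups: those that model how weak labels are generated, and those that measure how far the labels are from the truth. In the first group, Ishida et al. (2017) and Feng et al. (2020) derive unbiased risk estimators. Lv et al. (2021) study the robustness of averaging over candidate labels, a strategy from partial label learning (Cour et al., 2011). In the second group, Xie et al. (2023) prove a bound for multi-label pseudo-labeling with the same three-term shape as that of Li et al., but with no set size in it. Pan et al. (2026) also bound the excess risk through the pseudo-label error, and Sugiyama and Uchida (2025) treat soft labels through a KL divergence. Peng et al. (2025) give a closely related bound for noisy partial labels in terms of the noise rate and the average candidate set size.

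The simplest argument for (1) that we know of is that of Li et al. It compares the weak and clean empirical risks of each classifier in both directions, and tries to bound each difference by half of (1). The difficulty is that the weak risk involves reciprocals of set sizes, and these may be correlated with the errors. We instead compare the learned classifier with the best one, a single time, using a bound that is linear in the set size and the error indicator. Our contributions are the following:

- *A short proof.* The label term follows from one pointwise inequality and one identity. The sampling error is handled by the same kinds of standard tools as in the original proof, each used once.
- *A repaired argument.* Lemma 2 of Li et al. fails on a sample of two instances. Our proof shows that their theorem holds nonetheless, under arbitrary dependence between errors and set sizes.
- *A sharper bound.* At no extra cost, the proof gives the optimal label term and removes the factor $K$ from the confidence term.

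## 2 Preliminaries

**Ordinary Multi-Class Classification.** Let $(x_i,y_i)_{i=1}^N$ be an i.i.d. sample from a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,K\}$. Let $\mathcal F$ be a class of functions $f=(f_1,\dots,f_K)$ from $\mathcal X$ to a set $V\subseteq\mathbb R^K$, such as the probability simplex. For a nonnegative loss $\ell$ on $V\times\mathcal Y$, write

$$R(f)=\mathbb E\,\ell(f(x),y),\qquad \widehat R(f)=\frac1N\sum_{i=1}^N\ell(f(x_i),y_i).$$

Fix a minimizer $f^*$ of $R$ over $\mathcal F$. As usual, the suprema below are assumed measurable.

**Complementary Label Learning.** The learner sees each $x_i$ with an enhanced negative label set $\widehat{\bar Y}_i\subseteq\mathcal Y$. Let $S_i=\mathcal Y\setminus\widehat{\bar Y}_i$ be the set of remaining candidates. Following Li et al., $\hat f$ is a minimizer over $\mathcal F$ of

$$\widehat R'(f)=\frac1N\sum_{i=1}^N\frac1{|S_i|}\sum_{c\in S_i}\ell(f(x_i),c).$$

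This formula requires each $S_i$ to be nonempty. We assume nothing else about the sets, which may depend on the whole sample. The error rate and the average size are

$$\epsilon=\frac1N\sum_{i=1}^N\mathbb I\big(y_i\in\widehat{\bar Y}_i\big),\qquad \bar s=\frac1N\sum_{i=1}^N\big|\widehat{\bar Y}_i\big|.$$

**Rademacher Complexity.** Let $\sigma_i$ and $\sigma_{ic}$ be independent uniform signs. Li et al. do not fix a convention for vector-valued classes. We take Lipschitz constants in the Euclidean norm and set

$$\mathfrak R_N(\mathcal F)=\max_{c\in\mathcal Y}\ \mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\sigma_i f_c(x_i)\ \ge 0.$$

The other usual conventions sum over the coordinates, pool the coordinate classes, or use one sign for each pair $(i,c)$. Each gives a number at least as large, so Theorem 1 holds for them too.

**Standard Tools.** We use three published inequalities. None of them concerns weak labels.

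- *Bounded differences* (McDiarmid, 1989). Suppose a function $\Phi$ of $N$ independent variables changes by at most $b$ when one variable is replaced. Then $\Phi\le\mathbb E\Phi+b\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.
- *Symmetrization* (Mohri et al., 2018, proof of Theorem 3.3). For a bounded loss,
$$\mathbb E\sup_{f\in\mathcal F}\big(R(f)-\widehat R(f)\big)\le\frac2N\,\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_i\,\ell(f(x_i),y_i).$$
- *Contraction* (Maurer, 2016, Corollary 4). For fixed $x_1,\dots,x_N$ and $\rho$-Lipschitz functions $\phi_i:V\to\mathbb R$,
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_i\phi_i(f(x_i))\le\sqrt2\,\rho\,\mathbb E\sup_{f\in\mathcal F}\sum_{i,c}\sigma_{ic}f_c(x_i).$$
Maurer states this for functions on the whole space, to which each $\phi_i$ extends with the same Lipschitz constant.

## 3 Proposed Method

### 3.1 Counting Label Mistakes

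The ideal candidate set for $x_i$ is $\{y_i\}$. We count one mistake for each wrong class in $S_i$, and one more if $y_i$ is missing. The total is the size of a symmetric difference:

$$|S_i\,\triangle\,\{y_i\}|=|S_i|-1+2\,\mathbb I(y_i\notin S_i).$$

Let $m=K-\bar s\ge1$ be the average of the $|S_i|$. The average number of mistakes is then exactly

$$h:=\frac1N\sum_{i=1}^N|S_i\,\triangle\,\{y_i\}|=m-1+2\epsilon. \tag{2}$$

### 3.2 The Label Term as an Average

By (2), the coefficient of $B$ in (1) is a weighted average of $h$ and $1$:

$$2\Big(1-\frac{1-\epsilon}{m}\Big)=\frac1m\cdot h+\Big(1-\frac1m\Big)\cdot1\ \ge\ \min\{h,1\}. \tag{3}$$

A difference of two risks never exceeds $B$. It therefore suffices to show that each mistake costs at most $B$, and this can be checked one instance at a time.

## 4 Theoretical Analysis

### 4.1 Generalization Bound

**Theorem 1.** *Suppose that $0\le\ell\le B$ and that $\ell(\cdot,y)$ is $\rho$-Lipschitz for every $y$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all choices of the negative label sets and of the minimizer $\hat f$,*

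$$R(\hat f)-R(f^*)\le B\min\{h,1\}+2\sqrt2\,\rho K\,\mathfrak R_N(\mathcal F)+2B\sqrt{\frac{\log\frac1\delta}{2N}}, \tag{4}$$

*and consequently*

$$R(\hat f)-R(f^*)\le2\Big(1-\frac{1-\epsilon}{K-\bar s}\Big)B+4\rho K\,\mathfrak R_N(\mathcal F)+2KB\sqrt{\frac{\log\frac2\delta}{2N}}. \tag{5}$$

***Remark.*** The proof is in Appendix A. Inequality (5) is Theorem 1 of Li et al. (2025), their Eq. (20). Their Theorems 2 and 3 are separate estimates of the error rates of PLNL. They play no part in the generalization bound, and we do not treat them.

### 4.2 Optimality of the Label Term

By (3), the label term (1) is below the trivial value $B$ exactly when $h<1$. In this range the mistake count is the right measure of label quality.

**Theorem 2.** *Let $K\ge3$. Let $\epsilon\ge0$ and $m\ge1$ be rational numbers with $h=m-1+2\epsilon\in(0,1)$, and let $t<h$ be sufficiently close to $h$. There are a distribution, a class of two constant functions and a loss as in Theorem 1 with the following property. As $N\to\infty$ with $\epsilon N$ and $mN$ integers, with probability tending to one, some negative label sets of error rate $\epsilon$ and average size $K-m$ give*

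$$R(\hat f)-R(f^*)=Bt.$$

***Remark.*** The proof is in Appendix B, and Theorem 1 does not depend on it. For this class the last two terms of (4) tend to zero. Hence no smaller function of $\epsilon$ and $\bar s$ can replace $Bh$ in (4) when $h<1$.

## 5 Conclusion

The label term in the generalization bound of PLNL is an average of a trivial bound and a count of label mistakes. Proving the counting bound directly takes one elementary inequality. This shortens the argument, closes a gap in it, and identifies the optimal label term.

## A Proof of Theorem 1

**Sampling error.** This step is standard. See Boucheron et al. (2005) for measuring losses relative to $f^*$, and Maurer (2016) for the reduction to coordinates. Put

$$\Phi=\sup_{f\in\mathcal F}\big(R(f)-\widehat R(f)\big)+\widehat R(f^*)-R(f^*),$$

so that

$$R(\hat f)-R(f^*)\le\widehat R(\hat f)-\widehat R(f^*)+\Phi. \tag{6}$$

Since $\mathbb E\widehat R(f^*)=R(f^*)$, symmetrization and contraction give

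$$\mathbb E\Phi\le\frac{2\sqrt2\,\rho}{N}\,\mathbb E\sup_{f\in\mathcal F}\sum_{i,c}\sigma_{ic}f_c(x_i)\le2\sqrt2\,\rho K\,\mathfrak R_N(\mathcal F),$$

where the last step takes the supremum separately for each $c$. Replacing one sample point changes $\Phi$ by at most $2B/N$. So, with probability at least $1-\delta$,

$$\Phi\le2\sqrt2\,\rho K\,\mathfrak R_N(\mathcal F)+2B\sqrt{\frac{\log\frac1\delta}{2N}}. \tag{7}$$

This event does not involve the sets $S_i$.

**Label error.** We now show that each mistake costs at most $B$.

**Lemma 1.** *For every $g:\mathcal Y\to[-B,B]$, every $y\in\mathcal Y$ and every nonempty $S\subseteq\mathcal Y$,*

$$g(y)-\frac1{|S|}\sum_{c\in S}g(c)\le B\,|S\,\triangle\,\{y\}|.$$

*Proof.* If $S=\{y\}$, both sides are zero. If $S=\{y,c\}$ with $c\ne y$, the left side is $(g(y)-g(c))/2\le B$. In every other case the right side is at least $2B$, and the left side is at most $2B$. ∎

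Apply the lemma to $y_i$, $S_i$ and $g(c)=\ell(\hat f(x_i),c)-\ell(f^*(x_i),c)$, and average over $i$. Since $\hat f$ minimizes $\widehat R'$,

$$\widehat R(\hat f)-\widehat R(f^*)\le\widehat R'(\hat f)-\widehat R'(f^*)+Bh\le Bh. \tag{8}$$

The left side of (8) is also at most $B$. Together with (6) and (7), this proves (4). Each term of (4) is at most the corresponding term of (5), the first by (3). This proves (5). ∎

## B Proof of Theorem 2

We corrupt just enough labels to reverse a majority, a familiar device for adversarial noise (compare Kearns and Li, 1993).

Put $u=m-1\le h<1$ and take any $t$ with $\max\{0,h+u-1\}<t<h$. Then

$$\epsilon+u=\frac{h+u}2<\frac{1+t}2.$$

Let $\mathcal X$ be a single point, and let classes $1$ and $2$ have probabilities $(1+t)/2$ and $(1-t)/2$. Let $V$ be the probability simplex, let $\ell(v,c)=B(1-v_c)$, and let $\mathcal F$ consist of the standard basis vectors $e_1$ and $e_2$. Then $f^*=e_1$ and $R(e_2)-R(e_1)=Bt$.

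Let $\hat t$ be the sample frequency of class $1$ minus that of class $2$. By the law of large numbers, with probability tending to one, $\hat t<h$ and at least $(\epsilon+u)N$ instances have class $1$. Among these instances, give $\epsilon N$ the candidate set $\{2\}$ and another $uN$ the set $\{1,2\}$. Give every remaining instance the set $\{y_i\}$.

The error rate is $\epsilon$ and the average candidate set size is $m$. Moreover,

$$\widehat R'(e_2)-\widehat R'(e_1)=B(\hat t-2\epsilon-u)=B(\hat t-h)<0.$$

Hence $\hat f=e_2$, whose excess risk is $Bt$. ∎

## C Comparison with the Original Proof

**Steps that are removed.** The middle column uses the equation numbers of Li et al. (2025).

| Step | Li et al. | This paper |
|---|---|---|
| Weak versus clean risk | Three-part decomposition, bounded above and below: (30)–(32), (50)–(52) | Lemma 1, in one direction |
| Averaging over set sizes | Jensen's inequality and a factorization: (53)–(54) | The identities in (2) and (3) |
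| Sampling error | Two tails and a union bound: (23)–(28) | One tail: (7) |
| Assembly | Chain of five inequalities: (33) | (6) and (8) |

The main saving is in the first two rows.

**The original comparison lemma fails as stated.** Lemma 2 of Li et al. asserts that, for every $f$,

$$\big|\widehat R'(f)-\widehat R(f)\big|\le\Big(1-\frac{1-\epsilon}{K-\bar s}\Big)B. \tag{9}$$

Its derivation averages the indicator $\mathbb I(y_i\in S_i)$ and the factor $1-1/|S_i|$ separately, although the two may be correlated. For a counterexample, take

$$K=4,\quad N=2,\quad y_1=y_2=1,\quad S_1=\{1,2,3\},\quad S_2=\{2\},$$

with $f\equiv e_1$ and $\ell(v,c)=B(1-v_c)$. Then $\epsilon=1/2$ and $\bar s=2$, so the right side of (9) is $3B/4$. The left side is $\frac12\big(\frac23+1\big)B=5B/6$.

Inequality (9) does hold when $h\le1$. Lemma 1 with $g=\pm\big(2\ell(f(x_i),\cdot)-B\big)$ bounds its left side by $Bh/2$, and (3) then applies. The proof in Appendix A does not use (9) and covers all values of $h$.
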